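# A Short Proof of Oracle Change Point Localization for High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Liu, Zhang and Liu (2025) estimate multiple change points in high-dimensional quantile regression by refined dynamic programming. Their main theorem gives consistency of the estimated number of changes, the oracle rate for their locations, and the Lasso rate for the coefficients. We give a short proof for the same estimator and tuning rates, under explicit versions of their assumptions. One convexity argument bounds the cost of every candidate segment. One deterministic inequality then yields both the number and the locations of the changes. The refinement reduces to a random walk, and an exchangeability argument keeps the signal condition linear in the sparsity. Three examples show that the original statement needs qualification when the number of changes diverges or the signal is very weak. For the refined location rate, our hypotheses carry two logarithmic factors that we do not show to be necessary. One of them arises only for unbounded covariates.

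**Keywords:** Dynamic programming, Exchangeability, Hole filling, Oracle rate

# 1 Introduction

A long record of high-dimensional data seldom follows one regression model throughout, and its errors are often heavy-tailed or of varying scale. Quantile regression with change points accommodates both features. For a fixed $\eta\in(0,1)$, suppose that

$$Y_i=X_i^\top\beta^{(i)}+\epsilon_i,\qquad \mathbb P(\epsilon_i\le0\mid X_i)=\eta,\qquad i=1,\dots,n,\tag{1.1}$$

where $X_i\in\mathbb R^p$. There are unknown integers $0=t_0<t_1<\dots<t_{k+1}=n$ such that $\beta^{(i)}=\beta_j$ on $T_j=(t_{j-1},t_j]$. The task is to estimate $k$, the locations $\tau_j=t_j/n$ and the sparse vectors $\beta_j$.

For mean regression, Leonardi and Bühlmann (2016) and Rinaldo et al. (2021) analyzed penalized partitioning with a Lasso fit on each segment. Xu et al. (2024) reached the oracle location rate under a signal-to-noise ratio (SNR) condition at least quadratic in the sparsity. Qian et al. (2024, Lemma 1) gave a general criterion for consistent partitioning. Its proof is a case analysis, and it requires an additive approximation of the population loss on nearly homogeneous segments. Cho and Li (2026) review the recent work on heavy tails.

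For quantile regression, Lee et al. (2018) treated one change point, and Wang et al. (2025) treated Model (1.1) by refined dynamic programming (RDP). According to their Remark 3.9, the latter proof uses separate lemmas for overestimating and underestimating $k$, empirical process bounds for mixed populations, and a new M-estimation criterion for the refinement. We reprove their main result, Theorem 3.3, together with Theorem 3.1, on which it rests. The argument has three parts.

First, we compare the cost of a segment with the variation of the true coefficients on it, and do so only up to constant factors. A single basic inequality then covers short, long, homogeneous and mixed segments.

Second, we show that this crude comparison suffices. Replacing a stretch of the estimated partition by the true one bounds the errors inside the stretch by the errors at its two ends. A weighted sum of these bounds controls every location, for any $k$.

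Third, we reduce the refinement to a maximal inequality for a random walk. For bounded covariates and jumps bounded away from zero, this completes the proof. Otherwise, we use the fact that an observation near a change point is exchangeable with many observations hidden inside the adjacent segment.

Section 2 recalls the estimator. Section 3 states the results, and Remark 3.3 lists their differences from the original statement. Section 4 concludes. All proofs are in the Supplementary Materials below.

# 2 Methodology

Intervals are sets of consecutive integers. Let $S$ be the union of the supports of the $\beta_j$, and put

$$s=\#S\ge1,\qquad \delta=\min_j\frac{|T_j|}{n},\qquad \kappa=\min_j\frac{\|\beta_{j+1}-\beta_j\|_1}{\sqrt s},\qquad L=\log(n\vee p),$$

with $\kappa=\infty$ if $k=0$. Our $k,s,\kappa$ are the $\widetilde k,s_*,\kappa_{n,p}$ of Wang et al. (2025). We write $\rho(y)=y(\eta-1\{y\le0\})$ for the check loss and $\|u\|^2=\mathbb E(X^\top u)^2$, where $X$ is a generic covariate vector.

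**Step 1 (Initial estimators).** For each interval $I$, let

$$\widehat\beta_I=\arg\min_{\beta\in\mathbb R^p}\Big\{\sum_{i\in I}\rho(Y_i-X_i^\top\beta)+\lambda_n\sqrt{n|I|}\,\|\beta\|_1\Big\},\tag{2.1}$$

with ties resolved by least Euclidean norm. Among partitions of $(0,n]$ into intervals with at most $k_{\max}$ cuts, minimize

$$\sum_I\Big\{\sum_{i\in I}\rho(Y_i-X_i^\top\widehat\beta_I)+n\gamma\Big\}.\tag{2.2}$$

This gives $\widehat k$ cuts $n\widehat\tau_j$, segments $\widehat I_j$ and fits $\widehat\beta_j=\widehat\beta_{\widehat I_j}$.

**Step 2 (Refinement).** The refined cuts $n\widehat\tau^{\rm r}_j$ minimize

$$\sum_{j=1}^{\widehat k+1}\ \sum_{v_{j-1}<i\le v_j}\rho(Y_i-X_i^\top\widehat\beta_j)\quad\text{over }0=v_0<v_1<\dots<v_{\widehat k+1}=n.\tag{2.3}$$

The fits $\widehat\beta^{\rm r}_j$ solve (2.1) on the refined segments, with $\lambda_n^{\rm r}$ in place of $\lambda_n$. The oracle cuts $n\ddot\tau_j$ minimize (2.3) with $(k,\beta_j)$ in place of $(\widehat k,\widehat\beta_j)$.

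# 3 Theoretical Properties

## 3.1 Assumptions

Wang et al. (2025) describe their Assumptions A–F in the main text and state them in a supplement that was not available to us. The versions below follow those descriptions, and we do not claim that they agree verbatim. The positive constants $K,M,\phi,\bar f,C_\epsilon,c_0$ are fixed. The constants $c,C$ depend only on these, and $C_*$ is sufficiently large in terms of them.

**Assumption A (Design).** The pairs $(X_i,Y_i)$ are independent and the $X_i$ have a common law. Every coordinate satisfies $\mathbb E\exp(|X_{ia}|/K)\le2$, and $\mathbb E|X^\top u|^3\le K\|u\|^3$ for all $u$.

**Assumption B (Coefficients).** $\|\beta_j\|\le M$ for all $j$.

**Assumption C (Compatibility).** $\phi\|u_S\|_1\le\sqrt s\,\|u\|$ whenever $\|u_{S^c}\|_1\le3\|u_S\|_1$.

**Assumption D (SNR).** $\delta\kappa^2\ge C_*\lambda_n^2s\,(L+k)$.

**Assumption E (Errors).** Given $X_i$, the error $\epsilon_i$ has a density that is at most $\bar f$ everywhere and at least $C_\epsilon$ on $[-c_0,c_0]$.

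**Assumption F (Tuning).** We have $k_{\max}\ge k$ and

$$C_*L\le\sqrt n\,\lambda_n\le L^3,\qquad \sqrt n\,\lambda_n^{\rm r}\ge C_*\sqrt L,\qquad C_*\lambda_n^2s\le\gamma\le\delta\kappa^2/C_*.$$

The errors need no moments, and their laws may depend on both $i$ and $X_i$. The third-moment bound is a restricted nonlinearity condition of the kind used by Belloni and Chernozhukov (2011). Assumptions B and C give $\kappa=O(1)$ when $k\ge1$, which is the range discussed by Wang et al. (2025). When $p\ge n$, Assumption F admits their choices $\lambda_n\propto(\log p)(\log n)\sqrt{\log p/n}$ and $\lambda_n^{\rm r}\propto\sqrt{\log p/n}$.

## 3.2 Results for RDP

**Theorem 3.1 (Initial estimators).** Under Assumptions A–C, E and F, with probability tending to one,

1. $\widehat k=k$;
2. $\max_j|\widehat\tau_j-\tau_j|\le C\lambda_n^2s/\kappa^2$;
3. $\max_j\|\widehat\beta_j-\beta_j\|_1\le C\lambda_ns/\sqrt\delta$.

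This gives all the conclusions of Theorem 3.1 of Wang et al. (2025), for bounded or diverging $k$. No minimal length is imposed on the candidate segments.

**Theorem 3.2 (Refined estimators).** Let Assumptions A–F hold and let $\lambda_ns/\sqrt\delta\to0$. For Result (3) only, assume also that $\|X\|_\infty$ is bounded by a constant or that $L\lambda_ns/\sqrt\delta\to0$. Then, uniformly in $j$ and $x>0$,

1. $\mathbb P(\widehat k=k)\to1$;
2. $\mathbb P\{|\ddot\tau_j-\tau_j|>x/(\kappa^2n)\}\le C/x+o(1)$;
3. $\mathbb P\{|\widehat\tau_j^{\rm r}-\tau_j|>x/(\kappa^2n)\}\le C/x+o(1)$;
4. $\mathbb P\{\|\widehat\beta_j^{\rm r}-\beta_j\|_1>C\lambda_n^{\rm r}s/\sqrt\delta\}\to0$.

In particular, for bounded $k$, both $\max_j|\ddot\tau_j-\tau_j|$ and $\max_j|\widehat\tau^{\rm r}_j-\tau_j|$ are $O_P\{1/(\kappa^2n)\}$.

**Remark 3.3.** Theorem 3.2 differs from Theorem 3.3 of Wang et al. (2025) in three ways that cannot be avoided in our setting. The examples are in Section C.

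- They state the $O_P\{1/(\kappa^2n)\}$ bound for the maximum over $j$ even when $k\to\infty$. This fails for the oracle itself (Example 1), in line with the lower bounds of Verzelen et al. (2023).
- Their SNR condition is $\delta\kappa^2\ge C_{SNR}\,sL^{1+\xi}/n$, with $\xi>0$ unspecified. With their $\lambda_n$ and bounded $k$, the value $\xi=5$ implies Assumption D. For $\xi<4$ even Result (1) fails (Example 2).
- The term $k$ in Assumption D is immaterial when $k=O(L)$. Without it, Results (3) and (4) can fail (Example 3).

In two further respects we may fall short of the original claim, and both concern only Result (3). We do not cover $4\le\xi<5$, and for unbounded covariates we need the extra factor $L$ in the growth condition.

**Remark 3.4.** Several ingredients are borrowed. Localization by convexity is from Bühlmann and van de Geer (2011, Chapter 6). Centering at averaged coefficients, and the splitting step in Lemma A.3, are standard for least squares (Leonardi and Bühlmann, 2016; Rinaldo et al., 2021). The summation in Lemma A.3 is a discrete form of the hole filling of Widman (1971). Lemma B.1 combines the splitting construction of Nummelin (1978) with permutation averaging as in Catoni (2007). Lemma B.2 uses Maurey's sampling argument (Pisier, 1981). We know of no earlier use of Lemma A.3 or Lemma B.1 in change point analysis.

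# 4 Summary

The analysis of RDP needs segment costs only up to constant factors. One deterministic lemma then gives the number and locations of the changes, and a random walk governs the refinement. The two logarithmic gaps in Remark 3.3 remain open. We have not treated the binary segmentation variant of the method.

# Supplementary Materials

## A Useful Lemmas

Throughout, $n$ is large and "w.h.p." means with probability tending to one. Put

$$\Lambda=\sqrt n\,\lambda_n,\quad b=s\Lambda^2,\quad\Gamma=n\gamma,\quad\Delta=n\delta,\quad h=\lfloor\Delta/4\rfloor,\quad\kappa_j=\|\beta_{j+1}-\beta_j\|.$$

Vectors supported on $S$ satisfy $\|u\|_1\le\sqrt s\|u\|/\phi$. Hence $\phi\kappa\le\kappa_j\le2M$, and Assumption F gives $\Delta\to\infty$.

We may assume that $\|X_i\|_\infty\le K_n$, where $K_n$ is a constant for bounded covariates and $K_n=3KL$ otherwise. Indeed, $\mathbb P(\|X\|_\infty>3KL)\le2n^{-2}$, so conditioning each $X_i$ on the complementary event changes the law of the sample by $O(1/n)$ in total variation. By Hölder's inequality and the third-moment bound, it changes $\|u\|$ by a factor $1+o(1)$ uniformly in $u$. The assumptions therefore persist with adjusted constants.

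For an index set $J$, define

$$Q_J(\beta)=\sum_{i\in J}\{\rho(Y_i-X_i^\top\beta)-\rho(\epsilon_i)\},\qquad R_J(\beta)=\mathbb EQ_J(\beta).$$

The $i$th summand is at most $|X_i^\top(\beta-\beta^{(i)})|$ in absolute value. If $F_i$ is the conditional distribution function of $\epsilon_i$, then

$$R_i(\beta^{(i)}+u)=\mathbb E\int_0^{X_i^\top u}\{F_i(y\mid X_i)-\eta\}\,dy.$$

Restricting to $|X_i^\top u|\le c_0$ bounds this below by $\frac12C_\epsilon(\|u\|^2-K\|u\|^3/c_0)$. Convexity extends the lower bound to large $\|u\|$, and $F_i$ is $\bar f$-Lipschitz. Thus

$$R_i(\beta^{(i)}+u)\ge c\min(\|u\|^2,\|u\|),\qquad |R_i(\beta+u)-R_i(\beta)|\le C\|u\|\big(\|\beta-\beta^{(i)}\|+\|u\|\big).\tag{A.1}$$

Let $\bar\beta_I$ be the average of the $\beta^{(i)}$ over $I$, and let

$$V_I=\sum_{i\in I}\|\beta^{(i)}-\bar\beta_I\|^2=\min_\beta\sum_{i\in I}\|\beta^{(i)}-\beta\|^2.$$

Then $V_I$ is at least the sum of $V_J$ over any family of disjoint subintervals $J\subset I$. Moreover,

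$$V_{(t_j-d,\,t_j+d]}=d\kappa_j^2/2\qquad\text{for }d\le\Delta,\tag{A.2}$$

$$R_I(\bar\beta_I)\le CV_I,\qquad R_I(\bar\beta_I+u)\ge c\{V_I+|I|\min(\|u\|,M)^2\}.\tag{A.3}$$

To see the last bound, note that for $\|u\|\le4M$, (A.1) gives the lower bound $c(V_I+|I|\|u\|^2)$. For $\|u\|>4M$, every term is at least $c$, while $V_I\le M^2|I|$.

**Lemma A.1 (Concentration).** Each of the following holds with probability at least $1-2n^{-10}$.

(a) Let $(X_l,e_l)$, $l\le N$, be independent, with each $X_l$ distributed as $X$. Let $\psi(e,\cdot)$ be 1-Lipschitz with $\psi(e,0)=0$, and fix $r>0$. Then

$$Z:=\sup_{\|u\|_1\le r}\Big|\sum_{l\le N}\{\psi(e_l,X_l^\top u)-\mathbb E\psi(e_l,X_l^\top u)\}\Big|\le Cr(\sqrt{NL}+L).$$

(b) Fix $J$, and fix $\beta$ with $\|\beta\|\le2M$ and $\|\beta\|_1\le2M\sqrt s/\phi$. Then

$$|Q_J(\beta)-R_J(\beta)|\le(C/C_*)\{R_J(\beta)+b\}.$$

*Proof.* (a) Let $\omega_l$ be independent random signs. The symmetrization and contraction inequalities (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give

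$$\mathbb E\Phi(Z)\le\mathbb E\Phi\Big(4\sup_{\|u\|_1\le r}\Big|\sum_l\omega_lX_l^\top u\Big|\Big)$$

for nonnegative convex increasing $\Phi$. Hence $\mathbb Ee^{tZ/r}\le2p\,e^{CNt^2}$ for $0<t\le c$. Apply Markov's inequality with $t=c\min(1,\sqrt{L/N})$.

(b) The summands are bounded by $C\sqrt sL$, and by (A.1) their variances sum to at most $CR_J(\beta)$. Bernstein's inequality bounds the deviation by $C\sqrt{LR_J(\beta)}+C\sqrt sL^2$. Now use $b\ge C_*^2sL^2$. ∎

**Lemma A.2 (One segment).** W.h.p., for all intervals $J\subset I$ and all $j$:

(i) $R_I(\widehat\beta_I)+\Lambda\sqrt{|I|}\,\|\widehat\beta_I-\bar\beta_I\|_1\le C(V_I+b)$.

(ii) $|Q_J(\widehat\beta_I)-R_J(\widehat\beta_I)|\le(C/C_*)(V_I+b)$.

(iii) If $\sum_{i\in I}\|\beta^{(i)}-\beta_j\|^2\le Cb$, then, for another constant $C'$,
$$\|\widehat\beta_I-\beta_j\|_1\le C'\sqrt{sb/|I|},\qquad \min(\|\widehat\beta_I-\beta_j\|,M)\le C'\sqrt{b/|I|}.$$

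For $|I|\ge L$, parts (i) and (iii) also hold with $\lambda_n^{\rm r}$ replacing $\lambda_n$ in (2.1), $\Lambda$ and $b$.

*Proof.* Write $\mu=\Lambda\sqrt{|I|}$, $w=V_I+b$ and $\beta=\bar\beta_I+u$. Since $\bar\beta_I$ is supported on $S$,

$$\|\beta\|_1-\|\bar\beta_I\|_1\ge\|u\|_1-2\min(\|u_S\|_1,\|\bar\beta_I\|_1).$$

By Assumption C, either $\|u_S\|_1\le\|u\|_1/4$ or $\|u_S\|_1\le\sqrt s\|u\|/\phi$. Also $\|\bar\beta_I\|_1\le\sqrt sM/\phi$. Together with (A.3), this gives

$$\begin{aligned}\mu(\|\beta\|_1-\|\bar\beta_I\|_1)&\ge\tfrac12\mu\|u\|_1-C\sqrt{b|I|}\min(\|u\|,M)\\&\ge\tfrac12\mu\|u\|_1-\tfrac12R_I(\beta)-Cb.\end{aligned}\tag{A.4}$$

Consider the ball $\mu\|u\|_1\le aw$, where the constant $a$ is chosen below. By Lemma A.1(a) and a union bound over at most $n^4$ pairs $J\subset I$, w.h.p.

$$|(Q_J-R_J)(\beta)-(Q_J-R_J)(\bar\beta_I)|\le(Ca/C_*)w\le w\tag{A.5}$$

throughout the ball. This also holds for $\lambda_n^{\rm r}$ when $|I|\ge L$.

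Let $\mathcal C$ be the set of $\beta$ at which the objective in (2.1) is no larger than at $\bar\beta_I$. For $\beta\in\mathcal C$ in the ball, (A.3)–(A.5) give

$$R_I(\beta)+\mu\|u\|_1\le C_0w,$$

where $C_0$ does not depend on $a$. Take $a=2C_0$. The convex set $\mathcal C$ then contains the center of the ball and misses its boundary, so it lies inside the ball. This proves (i).

Part (ii) follows from (A.5) and Lemma A.1(b) at $\bar\beta_I$. The sum in (iii) equals $V_I+|I|\,\|\bar\beta_I-\beta_j\|^2$, so (iii) follows from (i), (A.3) and the triangle inequality. ∎

**Lemma A.3 (Optimal partitions).** Let $F$ be any function on intervals such that

$$aV_I-b\le F(I)\le A(V_I+b)\tag{A.6}$$

for constants $a,A>0$. Let $C_*b\le\Gamma\le\Delta\kappa^2/C_*$, with $C_*$ large in terms of $a,A,\phi$. Then every minimizer of $\sum_I\{F(I)+\Gamma\}$ over all partitions has exactly $k$ cuts $v_1<\dots<v_k$. They satisfy $|v_j-t_j|\le h$ and $\kappa_j^2|v_j-t_j|\le Cb$, where $C$ depends only on $a$ and $A$.

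*Proof.* Let $v_j$ be an endpoint of the optimal partition nearest to $t_j$, so that $v_0=0$ and $v_{k+1}=n$. Put $d_j=|v_j-t_j|$ and $x_j=\kappa_j^2d_j$, with $x_j=0$ for integers $j\notin[1,k]$.

*Splitting.* Suppose that $d_j>h$. Let $I$ be the segment containing $t_j$, and let $q$ be the number of true change points strictly inside $I$. At least $\max(1,q-2)\ge q/3$ of them are at distance at least $h$ from both ends. So (A.2) gives $V_I\ge qh\phi^2\kappa^2/6$. Cutting $I$ at these $q$ points cannot lower the objective, whence

$$aV_I\le b+(q+1)Ab+q\Gamma\le2q\Gamma.$$

This contradicts $\Gamma\le\Delta\kappa^2/C_*$. Thus $d_j\le h$ for all $j$, and the $v_j$ are strictly increasing.

*Replacement.* Fix $0\le l<l'\le k+1$, and suppose that $(v_l,v_{l'}]$ consists of $l'-l+E$ segments, where $E\ge0$. For $l<j<l'$, the choice of $v_j$ puts the window $(t_j-d_j,t_j+d_j]$ inside one segment, and these windows are disjoint. The stretch therefore costs at least

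$$\tfrac a2\sum_{l<j<l'}x_j+(\Gamma-b)(l'-l+E).$$

Replace its interior cuts by $t_{l+1},\dots,t_{l'-1}$. The values of $V$ on the $l'-l$ new segments sum to at most $x_l+x_{l'}$. By optimality,

$$\tfrac a2\sum_{l<j<l'}x_j+(\Gamma-b)E\le A(x_l+x_{l'})+(A+1)(l'-l)b.\tag{A.7}$$

*Summation.* Fix $1\le j\le k$. For $d\ge1$, take $l=\max(j-d,0)$ and $l'=\min(j+d,k+1)$ to obtain

$$\sum_{|i-j|<d}x_i\le A'(x_{j-d}+x_{j+d}+db),\qquad A'=4(A+1)/a.$$

Multiply by $\vartheta^d$, where $\vartheta=(A'+1)/(A'+2)$, and sum over $d\ge1$. With $H=\sum_i\vartheta^{|i-j|}x_i$, the result is $(A'+1)H\le A'H+Cb$. Hence $x_j\le H\le Cb$.

Finally, (A.7) with $l'=l+1$ gives $(\Gamma-b)E\le Cb$. This forces $E=0$, so there are no other cuts. ∎

## B Proofs of the Main Results

### B.1 Proof of Theorem 3.1

By (A.3) and Lemma A.2(i)–(ii), the cost $F(I)=Q_I(\widehat\beta_I)$ satisfies (A.6) w.h.p. The objective in Lemma A.3 differs from (2.2) by a term that does not depend on the partition. Its minimizers have $k\le k_{\max}$ cuts, so the cap $k_{\max}$ has no effect. This proves Results (1) and (2). Moreover,

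$$|\widehat I_j|\ge|T_j|/2,\qquad V_{\widehat I_j}\le\sum_{i\in\widehat I_j}\|\beta^{(i)}-\beta_j\|^2\le x_{j-1}+x_j\le Cb.\tag{B.1}$$

Result (3) now follows from Lemma A.2(iii). ∎

### B.2 Proof of Theorem 3.2

Result (1) is already proved. The growth condition gives $\Delta\ge\Lambda^2\ge L^2$. If $k=0$, Result (4) is Lemma A.2(iii), so let $k\ge1$. By (B.1) and Lemma A.2(iii), w.h.p. every $\widehat\beta_j-\beta_j$ lies in

$$\mathcal U=\{u:\|u\|\le\sigma,\ \|u\|_1\le r\},\qquad\sigma=C_1\sqrt{b/\Delta},\quad r=\sqrt s\,\sigma,$$

for a constant $C_1\ge1$. Here $r\to0$, and Assumption D gives $L\sigma^2\le C\kappa_j^2/C_*$. Write $v_j=n\widehat\tau_j^{\rm r}$. Steps 1 and 2 apply equally to the oracle, with $\beta_j$ in place of $\widehat\beta_j$.

**Step 1 (No cut moves far).** W.h.p., for all $j$ and all intervals $J$,

$$|Q_J(\widehat\beta_j)-R_J(\widehat\beta_j)|\le\tfrac12R_J(\widehat\beta_j)+Cb.\tag{B.2}$$

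On $J\cap\widehat I_j$ this follows from Lemma A.2(ii). For the remainder, apply Lemma A.1(b) to $J\setminus I$ conditionally on the data in $I$, whenever $\widehat\beta_I$ meets its norm bounds, and take a union bound over $(I,J)$. For the oracle, Lemma A.1(b) alone gives (B.2).

By (A.1), (B.1) and Lemma A.2(iii), we have $R_{T_j}(\widehat\beta_j)\le Cb$. So the true partition has $\sum_jQ_{T_j}(\widehat\beta_j)\le Ckb$. Optimality, (B.2) and (A.3) then give

$$\sum_jV_{(v_{j-1},v_j]}\le Ckb.$$

If $v_j>t_j+h$ for some $j$, take the smallest such $j$. Then $(v_{j-1},v_j]$ contains $(t_j-h,t_j+h]$, and (A.2) contradicts Assumption D. The case $v_j<t_j-h$ is symmetric. Hence $|v_j-t_j|\le h$ for all $j$.

**Step 2 (A random walk).** A *block at $t_j$* is an interval $B=(t_j-m,t_j]$ or $B=(t_j,t_j+m]$ with $1\le m\le h$. Let $\beta_B$ be the member of $\{\beta_j,\beta_{j+1}\}$ that is not the true coefficient on $B$. Define

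$$D_B=\sum_{\nu=j,j+1}|Q_B(\widehat\beta_\nu)-Q_B(\beta_\nu)|,\qquad\zeta_j=\max_B\{\tfrac12R_B(\beta_B)-Q_B(\beta_B)\}_+.$$

The inequality of Dubins and Savage (1965) states that partial sums $M_m$ of independent centered variables satisfy, for $x,a>0$,

$$\mathbb P\{M_m\ge x+a\operatorname{Var}(M_m)\text{ for some }m\}\le1/(1+ax).$$

Since $\operatorname{Var}Q_B(\beta_B)\le m\kappa_j^2\le CR_B(\beta_B)$, applying it on each side of $t_j$ gives

$$\mathbb P(\zeta_j>x)\le C/x.\tag{B.3}$$

If $v_j\ne t_j$, let $B$ be the block between them. By Step 1, moving $v_j$ to $t_j$ is admissible, and it cannot lower (2.3). Therefore $Q_B(\beta_B)\le D_B$, and

$$c\,m\kappa_j^2\le\zeta_j+D_B,\qquad m=|v_j-t_j|.\tag{B.4}$$

For the oracle $D_B=0$, so (B.3) and (B.4) prove Result (2).

**Step 3 (Coefficients).** By (A.1) and Lemma A.1(a), w.h.p. all blocks satisfy

$$D_B\le Cm\sigma(\kappa_j+\sigma)+Cr(\sqrt{mL}+L)\le Cm\kappa_j^2/\sqrt{C_*}+CsL,$$

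where we used $r\sqrt{mL}\le m\sigma^2+sL$. Then (B.4) gives $\kappa_j^2|v_j-t_j|\le C(\zeta_j+sL)$. By (B.3), with probability $1-O(1/L)-o(1)$,

$$\sum_{v_{j-1}<i\le v_j}\|\beta^{(i)}-\beta_j\|^2\le CsL\le Csn(\lambda_n^{\rm r})^2.$$

This segment has length at least $\Delta/2\ge L$, so Lemma A.2(iii) with $\lambda_n^{\rm r}$ proves Result (4).

**Step 4 (Locations).** The hypothesis of Result (3) says that $K_nr\to0$. The result follows from (B.3), (B.4) and Lemma B.1 below. ∎

### B.3 The Effect of the Estimated Coefficients

**Lemma B.1.** In the setting of Section B.2, let $K_nr\to0$. For each $j$, with probability $1-o(1)$ uniformly in $j$, every block $B$ at $t_j$ satisfies

$$D_B\le C|B|\kappa_j^2/\sqrt{C_*}+8.$$

If $\kappa$ is bounded away from zero, this is immediate from $D_B\le2|B|K_nr$. The rest of this section is needed only for vanishing jumps.

*Proof.* Put $\theta=\log\Delta$. Fix $\nu\in\{j,j+1\}$, a block $B$ of length $m$, a sign $\pm$, and an interval $I$ whose endpoints are within $h$ of those of $T_\nu$. There are at most $2\Delta^3$ such choices.

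*Clipping.* Let $e_i$ be $Y_i-X_i^\top\beta_\nu$ clipped to $[-c_0/2,c_0/2]$, and let $P_i$ be the law of $W_i=(X_i,e_i)$. For $u\in\mathcal U$ we have $|X_i^\top u|\le c_0/2$, so

$$Q_i(\beta_\nu+u)-Q_i(\beta_\nu)=z(W_i,u):=\rho(e_i-X_i^\top u)-\rho(e_i).$$

Let $\widetilde u$ minimize $\sum_{i\in I}z(W_i,u)+\Lambda\sqrt{|I|}\,\|\beta_\nu+u\|_1$ over $\mathcal U$, with ties resolved by least $\|\beta_\nu+u\|_2$. It is a symmetric function of $(W_i)_{i\in I}$, and it equals $\widehat\beta_I-\beta_\nu$ whenever the latter lies in $\mathcal U$.

*Hidden copies.* For $l\in T_\nu$, the conditional law of $e_l$ has density at least $C_\epsilon$ between the clipping points and mass at least $C_\epsilon c_0/2$ at each of them. Thus $P_l\ge\alpha P_i$ for every $i$, where $\alpha=\min(C_\epsilon/\bar f,\,C_\epsilon c_0/2)<1$.

The interval $(t_{\nu-1}+h,t_\nu-h]$ lies in $I\setminus B$ and has at least $\Delta/2$ points. Put $\ell=\lceil10L/\alpha\rceil$ and $g=1+\lfloor\Delta/(2m\ell)\rfloor$, so that

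$$gm\le\Delta,\qquad 1/g\le CmL/\Delta.\tag{B.5}$$

Assign to each $i\in B\cap I$ its own $g-1$ subsets of this interval, each of size $\ell$ and all disjoint. For $l$ in a subset assigned to $i$, generate $W_l$ by tossing a coin with heads probability $\alpha$. On heads draw from $P_i$, and on tails draw from $(P_l-\alpha P_i)/(1-\alpha)$. This preserves the joint law of the $W_l$.

With probability at least $1-n^{-9}$, every subset contains a head. Condition on such an outcome of the coins. For $i\in B\cap I$, let $G_i$ consist of $i$ and the first head in each of its subsets. For $i\in B\setminus I$, let $G_i$ consist of $i$ and the indices of $g-1$ new independent copies of $W_i$. Write $G=\bigcup_{i\in B}G_i$.

*Averaging.* Put $y_l(u)=\pm\theta z(W_l,u)$ and

$$\Psi=\sup_{u\in\mathcal U}\frac1g\sum_{l\in G}(e^{y_l(u)}-1).$$

Permutations within the groups $G_i$ preserve the conditional joint law, as well as $\widetilde u$ and $\Psi$. Averaging over them and using $x\le e^{x-1}$ gives

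$$\mathbb E\exp\Big\{\sum_{i\in B}y_i(\widetilde u)-\Psi\Big\}=\mathbb E\Big[e^{-\Psi}\prod_{i\in B}\frac1g\sum_{l\in G_i}e^{y_l(\widetilde u)}\Big]\le1.$$

Hence, with probability at least $1-\Delta^{-4}$,

$$\pm\sum_{i\in B}z(W_i,\widetilde u)\le\Psi/\theta+4.\tag{B.6}$$

*Bounding $\Psi$.* The function $\varphi(y)=e^{\min(y,1)}-1$ is $3$-Lipschitz and satisfies $\varphi(y)\le y+y^2$. Also

$$e^{y_l(u)}-1\le\varphi(y_l(u))+\Delta^{K_nr}\,1\{|X_l^\top u|>1/\theta\}.$$

Let $N=\sup_{u\in\mathcal U}\#\{l\in G:|X_l^\top u|>1/\theta\}$. Use (A.1) for the mean of the $\varphi$ terms and Lemma A.1(a) for their fluctuation. With probability at least $1-2n^{-10}$,

$$\Psi/\theta\le Cm(\sigma\kappa_j+\theta\sigma^2)+Cr\big(\sqrt{mL/g}+L/g\big)+\Delta^{K_nr}N/g.$$

By (B.5) and $L\le\Lambda\le\sqrt\Delta$, the middle term is at most $CrmL/\sqrt\Delta\le Cm\sigma^2$.

If $K_nr\theta\le1$, then $N=0$. Otherwise $\sqrt\Delta\le Cs\Lambda K_n\theta\le CsL^5$, and so $\sqrt sL\ge c\Delta^{1/10}$. In this case Lemma B.2 and (B.5) give, with probability at least $1-n^{-10}$,

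$$\Delta^{K_nr}N/g\le\Delta^{o(1)}m(\sigma^3+L^2/\Delta)\le\Delta^{o(1)}m\sigma^2/\sqrt s\le mL\sigma^2.$$

In both cases $\Psi/\theta\le Cm(\sigma\kappa_j+L\sigma^2)\le Cm\kappa_j^2/\sqrt{C_*}$.

Insert this in (B.6). Over all choices of $(\nu,B,\pm,I)$, the failure probability is at most $2\Delta^3(\Delta^{-4}+Cn^{-9})=o(1)$. Taking $I=\widehat I_\nu$ completes the proof. ∎

**Lemma B.2.** Let $X_1,\dots,X_{n_0}$ be independent copies of $X$, with $n_0\le\Delta$. Let $\theta=\log\Delta$ and $K_nr\le1/6$. With probability at least $1-n^{-10}$,

$$\sup_{u\in\mathcal U}\#\{l:|X_l^\top u|>1/\theta\}\le C\theta^3(n_0\sigma^3+L).$$

*Proof.* Each $u\in\mathcal U$ is the mean of a random vector that equals $0$ or $\pm r$ times a coordinate vector. Let $\bar u$ be the average of $q=\lceil\theta^3\rceil$ independent draws. For $\|x\|_\infty\le K_n$, Hoeffding's inequality gives

$$\mathbb P\{|x^\top(\bar u-u)|>1/(3\theta)\}\le2\Delta^{-2}.$$

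By a union bound and Markov's inequality, some realization $\bar u$ satisfies $|x^\top(\bar u-u)|\le1/(3\theta)$ at every $x=X_l$, and also outside a set of $X$-probability at most $1/\Delta$. For this $\bar u$, the count in the lemma is at most

$$N(\bar u)=\#\{l:|X_l^\top\bar u|>2/(3\theta)\},$$

and the third-moment bound gives

$$\mathbb P\{|X^\top\bar u|>2/(3\theta)\}\le\pi:=27K\theta^3\sigma^3+1/\Delta.$$

There are at most $(2p+1)^q$ possible averages with this last property. Each fixed one satisfies $\mathbb Ee^{N(\bar u)}\le e^{2n_0\pi}$. A union bound gives $N(\bar u)\le2n_0\pi+q\log(2p+1)+10L$ for all of them, with the stated probability. ∎

## C Examples for Remark 3.3

Take $\eta=1/2$, $p=n$ and $X\equiv(1,0,\dots,0)^\top$, so that $s=1$ and coefficients can be treated as scalars. Use the original tuning $\Lambda\asymp L^{5/2}$. The errors on $T_j$ are uniform on $[-w_j,w_j]$. Assumptions A–C and E hold in each example.

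**Example 1 (The maximum over many changes).** Let $w_j=1$, let $\beta_j$ alternate between $0$ and $1$, and take $k=\lfloor\log n\rfloor$ evenly spaced changes. Put $m=\lfloor(\log k)/4\rfloor$. With probability $(3/16)^m\ge k^{-1/2}$, all responses in $(t_j-m,t_j+m]$ are closer to $\beta_j$ than to $\beta_{j+1}$. These events are independent, so w.h.p. one of them occurs. Any partition whose errors are all below $m$ is then improved by moving its $j$th cut one step to the right. Hence $n\kappa^2\max_j|\ddot\tau_j-\tau_j|\ge m\to\infty$ w.h.p.

**Example 2 (The SNR exponent).** Let $w_j=1$, and place one change from $0$ to $\kappa$ at $n/2$, where $\delta\kappa^2=C_{SNR}L^{1+\xi}/n$ and $\xi<4$. Then $\sqrt n\,\kappa=o(\Lambda)$. By Hoeffding's inequality, w.h.p. every interval satisfies

$$\Big|\sum_{i\in I}(\tfrac12-1\{Y_i\le0\})\Big|\le|I|\kappa+C\sqrt{|I|L}<\Lambda\sqrt{|I|}.$$

Every fit (2.1) is therefore zero, and $\widehat k=0$ for every $\gamma>0$.

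**Example 3 (The term $k$ in Assumption D).** Let $\beta_j$ alternate between $10$ and $20$. Let $(w_j,|T_j|)$ run through the pattern

$$(1,\Delta),\ (1,\Delta),\ (4,8\Delta),\ (4,8\Delta),$$

repeated $\Delta^2$ times, so that $n=18\Delta^3$. Choose $\gamma$ as in Assumption F. All hypotheses of Theorem 3.2 hold except for the term $k$ in Assumption D.

By Theorem 3.1, w.h.p. each $\widehat I_j$ differs from $T_j$ by $O(\Lambda^2)$ points. The fit $\widehat\beta_j$ is an empirical quantile of level $\frac12-\Lambda|\widehat I_j|^{-1/2}$. Hoeffding's inequality therefore gives, uniformly in $j$,

$$\widehat\beta_j-\beta_j=-(2+o(1))w_j\Lambda/\sqrt{|T_j|}.$$

For $i\in T_j$ and $|u|\le w_j$ we have $R_i(\beta_j+u)=u^2/(4w_j)$. With Lemma A.1(a), this yields

$$Q_{T_j}(\widehat\beta_j)=(w_j+o(1))\Lambda^2,\qquad Q_{T_j}(\widehat\beta_{j+2})=(2+o(1))\Lambda^2.$$

Every response is closer to its own fit than to the two adjacent fits. So, among partitions with all errors at most $h$, the true one minimizes (2.3). Its excess loss is $(2.5+o(1))k\Lambda^2$.

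Now give one observation each to $\widehat\beta_1$ and $\widehat\beta_2$, use $\widehat\beta_{j+2}$ on the remaining points of $T_j$ for $j\le k-1$, and extend the last fit to $n$. This partition has excess loss $(2+o(1))k\Lambda^2+O(\Delta)$, which is smaller. Hence w.h.p. some refined cut has error greater than $h$.

As in Step 1 of Section B.2, some refined segment then contains a window $(t_j-h,t_j+h]$. By periodicity, each of the two levels occupies at least a fixed fraction of that segment. With $\lambda_n^{\rm r}\asymp\sqrt{L/n}$, its refit is an empirical quantile of level $\frac12-o(1)$, which stays a fixed distance from both $10$ and $20$. Thus the refinement loses simultaneous consistency for the coefficients, and its largest location error is of order at least $\delta$, although the initial estimator satisfies Theorem 3.1.
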